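\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\usepackage[round]{natbib}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\dco}{d_{\mathrm{co}}}
\newcommand{\ddir}{d_{\mathrm{dir}}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]

\title{The price of co-clustering a directed graph:\\ a quadratic law for the Stochastic co-Blockmodel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Row $i$ and column $i$ of a directed adjacency matrix describe the same node. Co-clustering algorithms such as \textsc{di-sim} do not use this fact when they form their clusters. We determine how much can be gained by using it under the sparse Stochastic co-Blockmodel. A linearized analysis suggests a factor of at most two in the average degree. We construct models whose blocks can be estimated better than chance at average degree $d$, while every co-clustering procedure fails up to degree $(1/4-o(1))d^2$, regardless of its running time.

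The exponent two is optimal. In every Stochastic co-Blockmodel, if any procedure beats chance at degree $d$, then a co-clustering procedure does so at degree $d^{2+o(1)}$. This bound is uniform over the number of blocks, their sizes, and the connection probabilities. Its proof rests on a H\"older inequality for mutual information and a compression lemma for conditionally independent observations.
\end{abstract}

\section*{Introduction}

A common way to cluster a directed network is to split each node into a sender and a receiver, and to cluster the resulting bipartite graph. \citet{rqy} developed this approach through the Stochastic co-Blockmodel and the spectral algorithm \textsc{di-sim}. They stress that networks are a special setting for co-clustering because the same actors label both sides of the matrix, and their data analyses compare the two partitions node by node. However, the shared labels enter only after the clusters are formed. The algorithm and its theory would be unchanged if the columns were secretly shuffled.

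Later work has sharpened the theory of the bipartite problem, with thresholds \citep{fp}, minimax rates \citep{za,bt}, and exact recovery guarantees \citep{qing}. This paper asks how far any such improvement can go. How does the best co-clustering procedure compare with the best procedure that knows which row goes with which column?

There is a natural guess. Knowing the correspondence lets a node pool its incoming and outgoing edges, which doubles its degree. At the Kesten--Stigum threshold, a factor of two is indeed the most that can be gained (see Section \ref{related}). Statistically, the guess is false.

The paper makes three contributions. The first is a lower bound. Section \ref{example} gives an explicit model in which co-clustering needs, up to a constant, the \emph{square} of a degree that otherwise suffices. The second is a matching upper bound. Theorem \ref{upper} shows that no model has a larger exponent. The third is a pair of information inequalities, Lemmas \ref{holder} and \ref{compress}, whose constants do not depend on the number of blocks. To our knowledge, neither an unbounded gap between the two thresholds nor any bound between them that is uniform over models was previously known.

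\section{Co-clustering}

\subsection{The sparse Stochastic co-Blockmodel}

\begin{definition}
Fix a distribution $\pi$ on $\{1,\dots,k_y\}\times\{1,\dots,k_z\}$, with support $\Sigma$ and positive marginals $\pi^y,\pi^z$. Fix a nonnegative $k_y\times k_z$ matrix $B$ with $\sum_{a,b}\pi^y_a\pi^z_bB_{ab}=1$. Each of $n$ nodes has a nonrandom \textbf{type} $\sigma_i=(y_i,z_i)\in\Sigma$, and type $s$ occurs $n\pi_s+O(1)$ times. In the \textbf{Stochastic co-Blockmodel} (ScBM) with degree $d$, the $n^2$ entries of the adjacency matrix are independent Bernoulli variables with
\[P(A_{ij}=1)=dB_{y_iz_j}/n.\]
\end{definition}

Here $y_i$ is the sending block of node $i$ and $z_i$ is its receiving block. The parameters $\pi,B,d$ stay fixed as $n\to\infty$. The model is \textbf{balanced} if $\sum_b\pi^z_bB_{ab}=1$ for all $a$ and $\sum_a\pi^y_aB_{ab}=1$ for all $b$. In a balanced model, the limiting degree distribution is the same in every block.

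\subsection{Two classes of procedures}

A \textbf{procedure} is a possibly randomized map from $A$ to two sets of nodes, a sending cluster $R_y$ and a receiving cluster $R_z$. It may know the parameters and the block sizes, and its running time is unrestricted. Its overlap is
\[
\mathrm{ov}=\frac1n\sum_a\Big|\sum_{i\in R_y}(\one\{y_i=a\}-\pi^y_a)\Big|
+\frac1n\sum_b\Big|\sum_{j\in R_z}(\one\{z_j=b\}-\pi^z_b)\Big|.
\]
The procedure \textbf{succeeds} if $\limsup_n\E(\mathrm{ov})>0$. This is weak recovery. An algorithm that returns a bounded number of clusters is treated as a procedure by selecting one cluster of each kind at random. It then fails exactly when its partitions are asymptotically independent of the true ones.

\begin{definition}
A \textbf{directed procedure} is equivariant, in distribution, when one permutation is applied to both the rows and the columns of $A$. A \textbf{co-clustering procedure} is equivariant when separate permutations are applied to the rows and to the columns, with $R_y$ following the rows and $R_z$ the columns. The thresholds $\ddir$ and $\dco$ are the infima of the degrees at which some procedure in the respective class succeeds.
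\end{definition}

The first condition only says that node names carry no information. Clearly $\ddir\le\dco$. Because edges can be deleted at random, success at one degree implies success at every larger degree.

With ties broken symmetrically, \textsc{di-sim} is a co-clustering procedure: permuting the rows of $A$ permutes the entries of the left singular vectors of the Laplacian and leaves the right singular vectors alone. This holds for every regularizer and every number of singular vectors, with or without row normalization. Likelihood and message passing methods for bipartite graphs belong to the same class.

\section{An example where the shared nodes matter}\label{example}

\subsection{The orthogonality model}

Let $\Omega=\F_2^{2k}\setminus\{0\}$, and call its elements points. Let $\mathcal G$ be the set of $k$-dimensional subspaces of $\F_2^{2k}$. For $S\in\mathcal G$, let $S^\perp\in\mathcal G$ be its annihilator under the standard dot product.

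\begin{definition}
In the \textbf{orthogonality model}, the blocks are indexed by $(x,S)\in\Omega\times\mathcal G$ and have equal proportions. Every node has $y_i=z_i=(x_i,S_i)$, and
\[B_{(x,S),(x',S')}=(2^k+1)^2\;\one\{x'\in S\}\;\one\{x\in S'^{\perp}\}.\]
\end{definition}

Each subspace contains a fraction $1/(2^k+1)$ of the points, and each point lies in the same fraction of the subspaces. So the model is balanced. Although $B$ does not have full rank, its rows are distinct and so are its columns.

\begin{theorem}\label{lower}
In the orthogonality model with $k\ge40$,
\[\ddir\le2\sqrt k+1\qquad\text{and}\qquad k/2\le\dco\le k+3.\]
Moreover, $\dco/k\to1$ as $k\to\infty$.
\end{theorem}

The proof is in Section \ref{prooflower} of the supplementary materials. The sending and receiving partitions coincide in this model, so the gap does not come from nodes with asymmetric memberships.

\subsection{Interpreting the gap}

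The following count explains the two scales. The offspring of node $v$ carry random points of $S_v$, and its parents carry random points of $S_v^\perp$. Therefore
\[u\to v\to w\quad\Longrightarrow\quad x_u\cdot x_w=0.\]
There are about $nd^2$ such paths, and each gives one binary equation. The unknown points take $2kn$ bits to describe. The equations outnumber the unknowns when $d$ is of order $\sqrt k$.

A co-clustering procedure cannot follow these paths. It can only relate nodes through common parents and common offspring. Siblings carry random points of one random $k$-dimensional subspace, and these look independent until there are nearly $k$ of them. So co-clustering needs $d$ of order $k$.

\section{The general Stochastic co-Blockmodel}

The example exploits paths of length two. One might expect longer paths to give a cubic gap or worse. This section shows that they cannot.

\subsection{Information notation}

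Let $\sigma\sim\pi$. An \textbf{observation} is a discrete random variable generated from $\sigma$ by a channel. Unless stated otherwise, different observations are conditionally independent given $\sigma$. Write $X^s=(X_1,\dots,X_s)$ for $s$ conditionally independent copies of $X$. Logarithms are natural. Define the total correlation and its growth constant by
\[
\psi_X(s)=\sum_{i=0}^{s-1}I(X_{i+1};X^i),\qquad
\|X\|_\alpha=\sup_{s\ge1}\frac{\psi_X(s)}{s^\alpha},\qquad 1<\alpha\le2.
\]
The supremum is attained because $\psi_X(s)\le s\log|\Sigma|$.

\subsection{Two inequalities}

Fix $0<\eta\le1/2$ and put $\alpha=2-\eta$. The first lemma bounds the dependence between two kinds of observation by the dependence within each kind.

\begin{lemma}[H\"older inequality]\label{holder}
For all observations $X,Z$ and all $j\ge0$,
\[I(Z;X^j)\le\frac{20j}{\eta}\,\|X\|_\alpha^{1/\alpha}\,\|Z\|_2^{1-1/\alpha}.\]
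\end{lemma}

The second lemma extracts the part of $X$ that is responsible for $\|X\|_\alpha$. A sample $X^t$ will not serve for this purpose, because it can contain far more information about $\sigma$ than its copies share with each other.

\begin{lemma}[Compression]\label{compress}
There is a constant $\Gamma_\eta=\exp\{O(\eta^{-1}\log\eta^{-1})\}$, depending only on $\eta$, with the following property. If $\|X\|_\alpha>0$, then there are an integer $t\ge1$ and a finitely valued observation $U$ such that
\[I(U;X)\ge\tfrac14\|X\|_\alpha\,t^{\alpha-1}\qquad\text{and}\qquad I(U;\sigma)\le\Gamma_\eta\|X\|_\alpha\,t^\alpha.\]
\end{lemma}

Both lemmas are proved in Section \ref{proofineq}.

\subsection{Asymptotic performance}

\begin{theorem}\label{upper}
For $0<\eta\le1/2$, every ScBM satisfies
\[\dco\le\Gamma_\eta\left(\frac{160\max\{1,\ddir\}}{\eta}\right)^{2+2\eta}.\]
\end{theorem}

The proof is in Section \ref{proofupper}. If co-clustering fails at degree $D$, then observations at the two ends of an edge share at most a $1/D$ fraction of their total information about the types. When $D$ is somewhat larger than $d^2$, the two lemmas turn this into a contraction of $\|\cdot\|_\alpha$ on the tree that describes the directed graph locally. The proof uses only that the root of this tree can be reconstructed from distant labels. So the theorem also holds with the tree reconstruction threshold in place of $\ddir$.

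\begin{corollary}
Let $F(d)$ be the supremum of $\dco$ over all ScBMs with $\ddir\le d$. There is an absolute constant $C$ such that, as $d\to\infty$,
\[\big(\tfrac14-o(1)\big)\,d^2\;\le\;F(d)\;\le\;d^2\exp\big\{C\sqrt{\log d\,\log\log d}\,\big\}.\]
In particular, $F(d)=d^{2+o(1)}$.
\end{corollary}

This follows by taking $k=\lfloor(d-1)^2/4\rfloor$ in Theorem \ref{lower} and $\eta=\sqrt{\log\log d/\log d}$ in Theorem \ref{upper}.

\section{Discussion}

\subsection{Related methods}\label{related}

Several algorithms do use the correspondence between rows and columns. These include the Hermitian method of \citet{clsz} and the eigenvector method of \citet{cs}. \citet{wmtl} computed the stability threshold of belief propagation for directed models with a normal transfer matrix, and \citet{lmr} gave algorithms above such thresholds in a general framework. This linear theory is the source of the factor two. For a balanced model with $y_i=z_i$, let $H_{ab}=\sqrt{\pi^y_a\pi^y_b}\,(B_{ab}-1)$. Linearized belief propagation updates covariances by $M\mapsto d(HMH^T+H^TMH)$, a map of norm at most $2d\|H\|^2$. The growth rate in the bipartite problem is $d\|H\|^2$.

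The closest precursor of the example is due to \citet{km}. They showed that the inequality $2I(X;Z)\le I(X_1;X_2)+I(Z_1;Z_2)$ holds for Gaussian channels and can fail for binary channels. When $X$ is a random point of $S$ and $Z$ is a random point of $S^\perp$, the left side is at least $2\log2$ and the right side is $O(k2^{-k})$. Theorem \ref{lower} turns this failure into a gap between thresholds, and Lemma \ref{holder} is a substitute that holds for every channel. Linear codes were used earlier to hide information on trees; see \citet{mp}.

The reductions in Section \ref{reductions} adapt known arguments. The comparison with a tree comes from \citet{mns}; see also \citet{mss22}. The link between relative entropy and weak recovery appears in \citet{ckpz} and \citet{mss24}. Lemma \ref{edge} is a version of the first moment bound of \citet{bmnn} with noisy labels. The quantity $I(U;V)$ in that lemma is the co-clustering objective of \citet{dmm} and \citet{ppm}. The proof of Lemma \ref{compress} combines the information bottleneck \citep{tpb}, decorrelation by conditioning \citep{montanari}, and the copy construction behind non-Shannon inequalities \citep{zy,mmrv}.

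\subsection{Conclusion}

No refinement of \textsc{di-sim} that remains a co-clustering procedure can be within a constant factor of the optimal degree for every ScBM. The worst case loss for the best such procedure has exponent exactly two.

These results concern statistical limits for weak recovery. The successful procedures compute posterior means and are not claimed to be efficient. It remains open whether $F(d)=O(d^2)$, and whether polynomial time procedures can exhibit a gap larger than two.

\newpage
\appendix
\begin{center}{\LARGE\bf Supplementary materials}\end{center}

\section{From graphs to information}\label{reductions}

Throughout this section the model is balanced. In the \textbf{directed experiment}, the types are assigned to the nodes by a uniformly random permutation. In the \textbf{bipartite experiment}, the vectors $(y_i)$ and $(z_j)$ are permuted independently.

By equivariance, a directed procedure has the same expected overlap in the first experiment as it has with fixed types. The same holds for a co-clustering procedure in the second experiment. Conversely, any procedure for an experiment gives a procedure of the matching class: permute $A$ at random, run the procedure, and undo the permutation. So $\ddir$ and $\dco$ are the thresholds for unrestricted procedures in the two experiments.

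\subsection{A criterion for success}

Let $P$ be the law of $A$ in either experiment, and let $Q$ have independent Bernoulli$(d/n)$ entries. We use three standard consequences of the chain rule and convexity. First,
\begin{equation}\label{loo}
\KL(P\|Q)\le\sum_{i,j}\E\,\KL(P_{A_{ij}|A_{-ij}}\|Q_{A_{ij}}),
\end{equation}
where $A_{-ij}$ omits one entry. Second, if $F_1,F_2,\dots$ are sets of entries and no entry lies in more than $c$ of them, then Shearer's inequality gives
\begin{equation}\label{shearer}
\sum_l\KL(P_{A_{F_l}}\|Q_{A_{F_l}})\le c\,\KL(P\|Q).
\end{equation}
These two facts hold for every law $P$, because $Q$ is a product. Third, for any side information $W$,
\begin{equation}\label{side}
\KL(P\|Q)=\E\,\KL(P_{A|W}\|Q)-I(A;W).
\end{equation}

\begin{lemma}\label{success}
In either experiment, if $\liminf_n\KL(P\|Q)/n>0$, then some procedure succeeds.
\end{lemma}

\begin{proof}
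Let $\hat B_{ij}=\E(B_{y_iz_j}\mid A_{-ij})$, so that $P(A_{ij}=1\mid A_{-ij})=d\hat B_{ij}/n$. Bounding each term of \eqref{loo} by the $\chi^2$ divergence gives
\[\frac{\KL(P\|Q)}n\le\frac{d}{1-d/n}\,\Delta_n,\qquad \Delta_n=\frac1{n^2}\sum_{i,j}\E(\hat B_{ij}-1)^2.\]
So $\liminf\Delta_n>0$. Let $\beta=\max B_{ab}$. Choose a column $j$ uniformly, and put each $i$ in $R_y$ with probability $\hat B_{ij}/\beta$. The average of $\E\hat B_{ij}$ over $i,j$ is $1+o(1)$. Therefore
\[\E\,\frac1n\sum_{i\in R_y}(B_{y_iz_j}-1)=\frac1{\beta n^2}\sum_{i,j}\E\,\hat B_{ij}(\hat B_{ij}-1)=\frac{\Delta_n}\beta+o(1).\]
By balance, $B_{y_ib}-1=\sum_aB_{ab}(\one\{y_i=a\}-\pi^y_a)$ for every $b$. Hence the left side is at most $\beta\,\E(\mathrm{ov})$.
\end{proof}

The \textbf{edge law} gives a sender of type $s=(a,b)$ and a receiver of type $s'=(a',b')$ the probability $\pi_s\pi_{s'}B_{ab'}$. By balance, both of its marginals are $\pi$.

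\begin{lemma}\label{edge}
Let $(\sigma,\sigma')$ follow the edge law. Let $U$ and $V$ be finitely valued, and generated from $\sigma$ and $\sigma'$ respectively by independent channels. If $0<D<\dco$, then
\[D\,I(U;V)\le I(U;\sigma)+I(V;\sigma').\]
\end{lemma}

\begin{proof}
Let $y$ be the sending block of $\sigma$ and $z$ the receiving block of $\sigma'$. Then $U-y-z-V$ is a Markov chain, with $I(U;y)\le I(U;\sigma)$ and $I(V;z)\le I(V;\sigma')$.

In the bipartite experiment with degree $D$, generate $U_i$ from each $y_i$ and $V_j$ from each $z_j$, independently, using the channels of this chain. Let $W$ collect these variables. By data processing and subadditivity,
\[I(A;W)\le nI(U;y)+nI(V;z)+o(n).\]
Let $\beta_{uv}$ be the ratio of the joint law of $(U,V)$ to the product of its marginals. Then $P(A_{ij}=1\mid U_i=u,V_j=v)=D(\beta_{uv}+o(1))/n$. Apply \eqref{shearer} to single entries, conditionally on $W$. By convexity we may then keep only $U_i,V_j$ in the conditioning for entry $(i,j)$. This gives
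\begin{align*}
\E\,\KL(P_{A|W}\|Q)&\ge nD\sum_{u,v}P(U=u)P(V=v)(\beta_{uv}\log\beta_{uv}-\beta_{uv}+1)+o(n)\\
&=nD\,I(U;V)+o(n).
\end{align*}
If the claimed inequality failed, then \eqref{side} and Lemma \ref{success} would give success at degree $D<\dco$.
\end{proof}

\subsection{A criterion for failure}

In the \textbf{directed tree}, the root has a label $\sigma\sim\pi$ and each vertex has Poisson$(2d)$ children. A fair coin directs each edge. The child's type is drawn from the edge law, given the parent's type in the role of sender or receiver.

In the two \textbf{alternating trees}, the generations alternate between rows, labeled by sending blocks, and columns, labeled by receiving blocks. The root is a row with law $\pi^y$ or a column with law $\pi^z$. Each vertex has Poisson$(d)$ children, whose labels are again drawn from the edge law.

Let $T_r$ record a tree to depth $r$, its edge directions, and the labels at depth $r$. The tree \textbf{forgets its root} if the mutual information between the root label and $T_r$ tends to zero. This information is nonincreasing in $r$.

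\begin{lemma}\label{tree}
If the directed tree forgets its root, then every procedure fails in the directed experiment. If both alternating trees forget their roots, then every procedure fails in the bipartite experiment.
\end{lemma}

\begin{proof}
A vertex means a node in the first case, and a row or a column in the second. We treat $R_y$; the argument for $R_z$ is the same. Fix $a$ and let $\phi_i=\one\{y_i=a\}-\pi^y_a$. Expanding the square and using exchangeability,
\[\E\Big(\frac1n\sum_{i\in R_y}\phi_i\Big)^2\le\frac1n+\E\big|\E(\phi_1\mid A,y_2)\big|.\]
It suffices to show that the last term vanishes.

Fix $r$ and $L$. Let $\mathcal H$ contain the vertices within undirected distance $r-1$ of vertex 1, together with the first $L$ isolated vertices other than 1 and 2. In the bipartite case take $L$ on each side. Reveal $A$ and all labels outside $\mathcal H$. With probability tending to one, this reveals $y_2$. It also reveals the vector $N$ of label counts in $\mathcal H$, because the block sizes are known. The isolated vertices are included to make $N$ harmless.

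By Poisson approximation, the labeled ball of radius $r$ converges in distribution to the labeled tree. By balance, the limiting chance of being isolated is positive and does not depend on the label. So the labels of the selected isolated vertices converge to independent draws from the prior, independent of the tree.

Consider a labeling of $\mathcal H$ with counts $N$. Its posterior weight is the product of $B$ over the edges of the ball, times the product of $1-dB_{y_iz_j}/n$ over the absent edges touching $\mathcal H$. For a ball of bounded size, each row or column of $\mathcal H$ contributes $e^{-d}+o(1)$ to the second product, whatever its label. So the posterior is asymptotically the one in the limiting model given $(T_r,N)$. Thus
\[\limsup_n\E\big|\E(\phi_1\mid A,y_2)\big|\le\E\big|\E(\phi_{\rm root}\mid T_r,N)\big|.\]

In the limiting model, $N$ is the count vector of the interior of the tree plus an independent multinomial vector with $L$ trials, one for each side in the bipartite case. Two labelings of the same tree have counts that differ by a fixed vector with zero sum on each side. Such a shift changes the multinomial law by $o(1)$ in total variation as $L\to\infty$. Hence the right side tends to $\E|\E(\phi_{\rm root}\mid T_r)|$. By Pinsker's inequality, this tends to zero as $r\to\infty$.
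\end{proof}

\section{The orthogonality model}\label{prooflower}

This section proves Theorem \ref{lower}.

\subsection{Success in the directed experiment}

Use $x=(x_1,\dots,x_n)$ as side information, so that $I(A;x)\le2kn\log2$. Let $F_v$ consist of row $v$ and column $v$. Each entry lies in at most two of these sets. By \eqref{shearer}, \eqref{side} and exchangeability,
\begin{equation}\label{star}
\frac{\KL(P\|Q)}n\ge\frac12\,\KL\big(P_{A_{F_1},x}\,\big\|\,Q_{A_{F_1}}\otimes P_x\big)-2k\log2.
\end{equation}

From $(A_{F_1},x)$ form two randomly ordered lists: the points of the offspring of node 1, and the points of its parents. Under both laws, the lengths $p,q$ of these lists converge to independent Poisson$(d)$ variables. Under the first law, the limiting lists are independent uniform points of $S$ and of $S^\perp$, for a uniform $S\in\mathcal G$. Under the second law, they are independent uniform points of $\Omega$.

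Given $p$ and $q$, consider the event that the first list is linearly independent and orthogonal to the second. In the first limit its probability is at least $1-2^{p-k}$. In the second limit its probability is at most $2^{-pq}$, because a fraction at most $2^{-p}$ of the points is orthogonal to $p$ independent vectors. So the conditional divergence is at least $[(1-2^{p-k})pq-1]\log2$.

Now use data processing and the lower semicontinuity of $\KL$ in \eqref{star}. Since $\E(p2^p)=2de^d$,
\[\liminf_n\frac{\KL(P\|Q)}n\ge\frac{\log2}2\big(d^2-2^{1-k}d^2e^d-1-4k\big).\]
At $d=2\sqrt k+1$ the bracket equals $4\sqrt k-2^{1-k}d^2e^d$, which is positive for $k\ge40$. Lemma \ref{success} gives $\ddir\le2\sqrt k+1$.

\subsection{Failure in the bipartite experiment}

Given the shape of an alternating tree, its labels split into two independent processes. One has $S$ at the rows and $x'$ at the columns. The other has $x$ at the rows and $S'^\perp$ at the columns. In each process, a child of a point is a uniform subspace containing it, and a child of a subspace is a uniform point in it. The information about the root is the sum of the informations in the two processes.

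It suffices to show that such a process forgets a root that is a point. Indeed, by subadditivity over the children, the information about a subspace root at depth $r+1$ is at most $d$ times the information about a point root at depth $r$.

Consider a subspace vertex with parent $x_0$ and $j$ children, and set $\epsilon_j=\min\{1,2^{j+1-k}\}$. We claim that every tuple of points satisfies
\begin{equation}\label{minor}
P(x_1,\dots,x_j\mid x_0)\ge(1-\epsilon_j)|\Omega|^{-j}.
\end{equation}
We may assume $j+1<k$. The left side equals $(2^k-1)^{-j}P(x_1,\dots,x_j\in S\mid x_0\in S)$. It depends only on the dimension of the span of $x_0,\dots,x_j$, and is smallest when these vectors are linearly independent. There are at most $|\Omega|^j$ such tuples. Their total probability is at least $1-\sum_{i=1}^j2^{i-k}\ge1-\epsilon_j$. This proves \eqref{minor}.

The points can therefore be generated as follows. Independently declare a subspace vertex with $j$ children to be open with probability $\epsilon_j$. The children of a closed vertex get fresh uniform points. The children of an open vertex are drawn from the remaining part of the law in \eqref{minor}. Unless some path to depth $2r$ has all of its subspace vertices open, the points at that depth are independent of the root. Counting such paths, with $\zeta\sim\text{Poisson}(d)$,
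\[I(x_{\rm root};T_{2r})\le\big(d\,\E(\zeta\epsilon_\zeta)\big)^r\log|\Omega|.\]

For $1<w\le2$ we have $\epsilon_j\le w^{j+1-k}$. At $d=k/w$, this gives
\[d\,\E(\zeta\epsilon_\zeta)\le d^2w^{2-k}e^{d(w-1)}=k^2\exp\{-k(\log w-1+1/w)\}.\]
The right side is below one when $w=2$ and $k\ge40$. For each fixed $w>1$, it is below one for all large $k$. Lemma \ref{tree} gives $\dco\ge k/2$ and $\liminf_k\dco/k\ge1$.

Finally, apply Lemma \ref{edge} with $U=S$ at the sender and $V=x'$ at the receiver. Here $I(U;V)=\log(2^k+1)$, while $|\mathcal G|\le2^{k^2+2}$ and $|\Omega|\le2^{2k}$. Hence $\dco\le(k^2+2k+2)/k\le k+3$. \qed

\section{Inequalities for total correlation}\label{proofineq}

For any observations $X$ and $Z$, the chain rule gives
\begin{equation}\label{chain}
I(Z;X^s)+\psi_X(s)=\sum_{i=0}^{s-1}I(X_{i+1};Z,X^i).
\end{equation}
By exchangeability, the terms of the sum are nondecreasing in $i$. Therefore
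\begin{equation}\label{mono}
\frac{I(Z;X^s)}s\le\frac{I(Z;X^{s'})+\psi_X(s')}{s'}\qquad\text{for }1\le s\le s'.
\end{equation}
For the same reason, $\psi_X(s)/s$ is nondecreasing.

\subsection{The H\"older inequality}

\begin{proof}[Proof of Lemma \ref{holder}]
Assume $j\ge1$. Take positive numbers $\mu\ge\|X\|_\alpha$ and $\nu\ge\|Z\|_2$, and define $\rho(h,s)=I(Z^h;X^s)/(hs)$. Applying \eqref{mono} in each argument,
\[\rho(h,s)\le\rho(h,s')+\frac{\mu s'^{\,\alpha-1}}h\quad(s\le s'),\qquad
\rho(h,s)\le\rho(2h,s)+\frac{2\nu h}s.\]
We increase the two sample sizes in turn, keeping these errors comparable. Let $s_*=(\nu/\mu)^{1/\alpha}$ and $s_{-1}=j$. For $i\ge0$, let
\[h_i=2^i,\qquad s_i=\max\{j,\lfloor s_*h_i^{2/\alpha}\rfloor\}.\]
The step from $(h_i,s_{i-1})$ to $(h_i,s_i)$ is free if $s_i=j$. Otherwise $s_i\le s_*h_i^{2/\alpha}$, and it costs at most $(\nu/s_*)h_i^{1-2/\alpha}$. Since $s_i\ge s_*h_i^{2/\alpha}/2$, the step from $(h_i,s_i)$ to $(h_{i+1},s_i)$ costs at most $4(\nu/s_*)h_i^{1-2/\alpha}$. Finally, $\rho(h,s)\le h^{-1}\log|\Sigma|\to0$. Summing the costs,
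\[\frac{I(Z;X^j)}j=\rho(1,j)\le\frac{5\nu/s_*}{1-2^{-\eta/\alpha}}\le\frac{20}\eta\,\mu^{1/\alpha}\nu^{1-1/\alpha}.\]
The last step uses $1-2^{-u}\ge u/2$ on $[0,1]$. Let $\mu$ and $\nu$ decrease to their lower bounds.
\end{proof}

\subsection{Compression}

\begin{proof}[Proof of Lemma \ref{compress}]
Write $\psi=\psi_X$ and $\mu=\|X\|_\alpha$. Let $s$ attain the supremum defining $\mu$, and let $t$ be the power of two in $[s,2s)$. Then $\psi(t)\ge t\psi(s)/s\ge\mu t^\alpha/2$. Set
\[\lambda=\frac1{\lceil6/\eta\rceil},\quad\theta=(1+\lambda)^2,\quad
\ell=\Big\lceil\frac2\eta\log_2\frac{16}{\lambda^3}\Big\rceil,\quad M=2^\ell t,\quad M'=\frac{2M}\lambda.\]
Note that $\theta\le2^{\eta/2}<4/3$ and $M'\ge4M$.

Choose an observation $U$ that maximizes
\begin{equation}\label{ib}
I(U;X^M)-\lambda I(U;\sigma).
\end{equation}
This objective is the expectation of a continuous function of the posterior $P_{\sigma|U}$. The only constraint on the law of that posterior is that its mean is $\pi$. By Carath\'eodory's theorem, a finitely valued maximizer exists.

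\medskip\noindent\emph{Step 1: the cost of $U$.}
The maximum in \eqref{ib} is nonnegative. By \eqref{mono} and data processing,
\[\lambda I(U;\sigma)\le I(U;X^M)\le\frac\lambda2\big(I(U;\sigma)+\psi(M')\big).\]
Hence $I(U;\sigma)\le\psi(M')\le\Gamma_\eta\mu t^\alpha$, where $\Gamma_\eta=(2^{\ell+1}/\lambda)^2$. This constant has the stated size.

\medskip\noindent\emph{Step 2: the dependence that remains at scale $M$.}
Let $p_i=I(X_{i+1};X^i\mid U)$ and $\bar\psi(s)=\sum_{i<s}p_i$. Equation \eqref{chain} gives
\begin{equation}\label{resid}
\bar\psi(s)+sI(U;X)=\psi(s)+I(U;X^s).
\end{equation}
By Step 1, $\bar\psi(4M)\le2\psi(M')$. Put $\kappa=\psi(M')/M^2$. The $p_i$ are nondecreasing, so $p_i\le\kappa M$ for $i\le2M$.

Let $N\le M$ be a power of two, and let $G$ be a group of $N$ copies of $X$ disjoint from $X^M$. By the chain rule,
\begin{equation}\label{group}
I(G;X^M\mid U)\le\sum_{i<N}p_{M+i}\le\kappa MN.
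\end{equation}
Split $X^M$ into $M/N$ groups of size $N$ and apply the chain rule again. For one of these groups $G'$, with $V$ denoting the groups before it,
\begin{equation}\label{pin}
I(G;G'\mid V,U)\le\kappa N^2.
\end{equation}

\medskip\noindent\emph{Step 3: a doubling inequality.}
We claim that every further observation $Z$ satisfies
\begin{equation}\label{double}
2I(Z;G\mid U)\le(1+\lambda)I(Z;G,G'\mid U)+\kappa N^2.
\end{equation}
Using fresh randomness, draw $W$ from the conditional law of $Z$ given $(G,G',U)$. Then $(W,G,G',U)$ has the law of $(Z,G,G',U)$, and $W$ is independent of $(\sigma,V)$ given $(G,G',U)$. Write $I_U$ for information conditional on $U$. For any random variables,
\[I_U(W;G\mid V)+I_U(W;G'\mid V)\le I_U(W;G,G'\mid V)+I_U(G;G'\mid V).\]
On the left, $I_U(W;G\mid V)\ge I_U(W;G)-I_U(W;V)$, and likewise for $G'$. On the right, conditional independence gives $I_U(W;G,G'\mid V)=I_U(W;G,G')-I_U(W;V)$. Together with \eqref{pin}, this yields
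\[2I_U(Z;G)\le I_U(Z;G,G')+I_U(W;V)+\kappa N^2.\]

The pair $(U,W)$ is itself an observation, and it is independent of $V$ given $\sigma$. Extend $V$ by fresh copies of $X$ to a sample $\tilde X^M$ of size $M$. Since $(U,W)$ does no better than $U$ in \eqref{ib},
\[I_U(W;V)\le I_U(W;\tilde X^M)\le\lambda I_U(W;\sigma)\le\lambda I_U(W;G,G')=\lambda I_U(Z;G,G').\]
This proves \eqref{double}.

\medskip\noindent\emph{Step 4: descent from scale $M$ to scale $t$.}
Let $J(N)$ be the information between two disjoint groups of size $N$, conditional on $U$. Apply \eqref{double} with $Z$ a group of size $N$, and then with $Z$ a group of size $2N$. This gives $4J(N)\le\theta J(2N)+(3+\lambda)\kappa N^2$, so
\[\frac{J(N)}{N^2}\le\theta\,\frac{J(2N)}{(2N)^2}+\kappa.\]
By \eqref{group}, $J(M)\le\kappa M^2$. Therefore, for $N=2^{-i}M$,
\[J(N)/N^2\le\kappa(1+\theta+\dots+\theta^i)\le\kappa\theta^i/\lambda.\]
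Now $\bar\psi(2N)=2\bar\psi(N)+J(N)$ and $\bar\psi(1)=0$. Hence
\[\bar\psi(t)=t\sum_{N=1,2,4,\dots,t/2}\frac{J(N)}{2N}
\le\frac{\kappa t^2\theta^\ell}{2\lambda}\sum_{i\ge1}\Big(\frac\theta2\Big)^i\le\frac{\kappa t^2\theta^\ell}\lambda.\]
The bound $\psi(M')\le\mu M'^{\,\alpha}$ gives $\kappa t^2\le4\lambda^{-2}2^{-\eta\ell}\mu t^\alpha$. By the choice of $\ell$,
\[\bar\psi(t)\le4\lambda^{-3}2^{-\eta\ell/2}\mu t^\alpha\le\mu t^\alpha/4.\]
Finally, \eqref{resid} gives $tI(U;X)\ge\psi(t)-\bar\psi(t)\ge\mu t^\alpha/4$.
\end{proof}

\section{Contraction on the directed tree}\label{proofupper}

\begin{prop}\label{contract}
Suppose that the model is balanced and
\[\Gamma_\eta(160d/\eta)^{\alpha/(\alpha-1)}<D<\dco.\]
Then the directed tree with degree $d$ forgets its root.
\end{prop}

\begin{proof}
Let $X_{(r)}$ be the observation of the root type $\sigma$ supplied by one child. It consists of the direction $\xi$ of the edge and the child's record $T_r$. Thus $T_{r+1}$ consists of a Poisson$(2d)$ number of copies of $X_{(r)}$, and that number is independent of $\sigma$. Put $\mu_r=\|X_{(r)}\|_\alpha$.

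Suppose $\mu_{r+1}>0$, and take $U$ and $t$ from Lemma \ref{compress} applied to $X_{(r+1)}$. Let $\sigma'$ be the child's type. By balance, $\sigma'\sim\pi$ and $\sigma'$ is independent of $\xi$. Regard $Z=(\xi,U)$ as an observation of $\sigma'$. Given $\sigma'$, it is independent of the child's record $T_{r+1}$. Since $\xi$ is independent of $U$, and also independent of $T_{r+1}$,
\[I(U;X_{(r+1)})=I(U;T_{r+1}\mid\xi)=I(Z;T_{r+1}).\]
Condition on the number of children in $T_{r+1}$ and apply Lemma \ref{holder}. This gives
\begin{equation}\label{pass}
I(U;X_{(r+1)})\le\frac{40d}\eta\,\mu_r^{1/\alpha}\,\|Z\|_2^{1-1/\alpha}.
\end{equation}

To bound $\|Z\|_2$, let $V$ consist of $i$ further copies of $Z$, generated from $\sigma'$. Then
\[I(V;\sigma')\le iI(Z;\sigma')=iI(U;\sigma'\mid\xi)\le iI(U;\sigma).\]
Lemma \ref{edge} applies for either direction of the edge. So
\[I(Z;V)=I(U;V\mid\xi)\le(i+1)I(U;\sigma)/D.\]
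Summing over $1\le i<s$ gives $\|Z\|_2\le I(U;\sigma)/D$.

Insert this and the two bounds of Lemma \ref{compress} into \eqref{pass}:
\[\frac14\mu_{r+1}t^{\alpha-1}\le\frac{40d}\eta\,\mu_r^{1/\alpha}\Big(\frac{\Gamma_\eta\mu_{r+1}t^\alpha}D\Big)^{1-1/\alpha}.\]
The powers of $t$ cancel, leaving
\[\mu_{r+1}\le\Big(\frac{160d}\eta\Big)^\alpha\Big(\frac{\Gamma_\eta}D\Big)^{\alpha-1}\mu_r.\]
This is also true when $\mu_{r+1}=0$. By assumption the factor is below one, so $\mu_r\to0$.

It remains to pass from $\mu_r$ to information about the root. Let $X,X'$ be two copies of $X_{(r)}$, so that $I(X;X')=\psi_X(2)\le4\mu_r$. For $s\in\Sigma$, let $g_s(X)=P(\sigma=s\mid X)-\pi_s$. Then $\E g_s=0$ and $\pi_s\E(g_s\mid\sigma=s)=\E g_s^2$. By Pinsker's inequality,
\[\frac{(\E g_s^2)^2}{\pi_s}\le\E\big[\E(g_s\mid\sigma)^2\big]=\E\big[g_s(X)g_s(X')\big]\le\sqrt{8\mu_r}.\]
Therefore $I(\sigma;T_{r+1})\le2d\,I(\sigma;X)\le2d\sum_s\E g_s^2/\pi_s\to0$.
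\end{proof}

\begin{proof}[Proof of Theorem \ref{upper}]
Suppose first that the model is not balanced. Let $R_y$ be the set of zero rows of $A$ and $R_z$ the set of zero columns. The fraction of zero rows in sending block $a$ tends to $\exp(-d\sum_b\pi^z_bB_{ab})$, and similarly for the columns. On at least one side, these limits are not all equal. So this co-clustering procedure succeeds at every $d>0$, and $\dco=0$.

Now suppose that the model is balanced, and let $d>\max\{1,\ddir\}$. By Lemma \ref{tree}, the directed tree with degree $d$ does not forget its root. Proposition \ref{contract} then gives $\dco\le\Gamma_\eta(160d/\eta)^{\alpha/(\alpha-1)}$. The exponent equals $2+\eta/(1-\eta)$, which is at most $2+2\eta$. Let $d$ decrease to $\max\{1,\ddir\}$.
\end{proof}

\end{document}
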